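# Characterising Distributions on Infinite Alphabets via Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thakor, Chan and Grant showed that a random vector with $n<\infty$ outcomes is determined, up to relabelling, by its joint entropies with $2^{n-1}-1$ binary auxiliary variables. We remove the assumption of finite support. Five auxiliary variables characterise every discrete random vector of finite entropy, including those with infinitely many outcomes. Seven characterise the whole law of any infinite sequence of finite-valued random variables. For $M$ components on standard Borel alphabets, $5+\lceil\log_2M\rceil$ auxiliary variables characterise the law up to private noise, provided the mutual information between each component and the rest is finite and is included in the data. All these results assume exact equality of the entropies. Auxiliary variables with infinite support cannot be avoided.

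## I. Introduction

A random variable with $\Pr(X=i)=2^{-i}$, $i\ge1$, has two bits of entropy. So does a variable that is uniform on four points. Entropy alone therefore does not even reveal whether a support is finite.

One learns more by adjoining auxiliary random variables and recording all joint entropies. This idea arises in network coding with correlated sources. Linear programming bounds see the sources only through entropies, and auxiliary variables can make those bounds strictly tighter [3].

Extending their work in [2], Thakor, Chan and Grant [1], [3] proved that nothing need be lost when the support is finite. They use one auxiliary variable for each partition of the support into two parts, and show that the resulting entropies determine the joint distribution. They also ask whether fewer variables would do.

For a Poisson source, a Gaussian source or an infinite Markov chain, that construction needs infinitely many variables. This leads to our question: *can finitely many auxiliary variables characterise a distribution with infinite support?* We show that they can, and that their number need not depend on the alphabets.

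The closest result for infinite supports that we know is due to Li [4, Theorem 5]. It says that every arithmetically definable distribution on the positive integers is defined by a first-order formula about independence. Such formulas quantify over random variables and cover countably many distributions. We use only the entropies of one extension, and we need no definability assumption. Information constraints have also been used to encode tilings [5] and, with a fixed number of variables, computations [6].

Our first lemma begins with Shannon's counting argument for perfect secrecy [7]. Related arguments were applied to entropy functions by Zhang and Yeung [8] and by Matúš [9].

## II. Main Results

Entropies are in bits, and all alphabets are standard Borel spaces. *Discrete* means having finite or countable support. We write $[m]=\{1,\dots,m\}$ and $X_\tau=(X_m,m\in\tau)$. Auxiliary variables $Z=(Z_1,\dots,Z_k)$ are always discrete with finite entropy.

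For discrete variables, we say that $(X^*,Z^*)$ has *the same entropies* as $(X,Z)$ if

$$H(Z^*_\Delta,X^*_\tau)=H(Z_\Delta,X_\tau)\tag{1}$$

for all $\Delta\subseteq[k]$ and all finite $\tau$. No bound is placed on the supports of the starred variables.

### A. Random Scalar Case

We first show that no finite selection of partition variables can handle an infinite support.

**Proposition 1.** *Let $X$ be a discrete scalar with infinite support and finite entropy. Let $Z_1,\dots,Z_k$ have finite supports. Then some $(X^*,Z^*)$ has the same entropies as $(X,Z)$, while the law of $X^*$ is not a relabelling of the law of $X$.*

*Proof.* Fix the channel from $X$ to $Z$ and vary the law $p$ of $X$. The masses of $Z$ and the numbers $H(Z_\Delta|X)$ are finitely many linear functions of $p$. Hence they all vanish on some nonzero finitely supported vector $\theta$. For small $\epsilon$, both $p\pm\epsilon\theta$ are distributions. By strict concavity one of them, $p'$, has $H(p')<H(p)$.

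Let $(X',Z^*)$ be generated from $p'$. Put $X^*=(X',V)$, where $V$ is independent of $(X',Z^*)$ and has entropy $H(p)-H(p')$. Then (1) holds. The largest mass of $V$ can be any number slightly below $1$, so the largest masses of $X^*$ and $X$ can be made different. ∎

We will therefore use auxiliary variables with infinite support. Four of them have the same law for every source.

**Definition 1 (Frame).** Let $N,C,D$ be independent. Let $\Pr(N=n)=\frac34\,4^{-n}$ for $n\ge0$, let $C$ be a bit with $\Pr(C=1)=\frac15$, and let $D$ be a fair bit. Put $S=C\oplus D$, $J=N+C$ and

$$A=(N,S),\qquad B=\begin{cases}(J,S)&\text{if }J\ge1,\\0&\text{if }J=0.\end{cases}$$

We call $(A,B,C,D)$ the *frame* and $E=2N+C$ its *position*.

The position is independent of $S$, and

$$\Pr(E=e)=\tfrac35\,4^{-\lceil e/2\rceil}.\tag{2}$$

The variable $A$ pairs position $2n$ with $2n+1$. The variable $B$ pairs the equally likely positions $2j-1$ and $2j$.

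All further auxiliary variables will be functions of $E$. In each theorem below, their joint entropy together with the frame is therefore $H(N)+H(C)+1<3$ bits.

**Remark 1.** The proof has three stages.

1. The entropies of the frame determine its law.
2. They also determine a fifth variable $Y=y(E)$, provided $y$ changes value only in small, widely separated clusters.
3. Each cluster either forces one conditional law of the source to be the midpoint of two others, or tests whether two conditional laws are mutually singular.

Countably many midpoint relations, together with positivity, then fix all the real probabilities of the source.

### B. Random Vector Case

**Theorem 1 (Countable alphabets).** *Let $X=(X_1,\dots,X_M)$ be discrete with $H(X)<\infty$. There are five auxiliary variables $Z$ with the following property. If a discrete $(X^*,Z^*)$ has the same entropies as $(X,Z)$, then there are bijections $\sigma_m$ from the support of $X_m$ to that of $X_m^*$ such that*

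$$\Pr\big(X=(x_1,\dots,x_M)\big)=\Pr\big(X^*=(\sigma_1(x_1),\dots,\sigma_M(x_M))\big).$$

*Proof.* See Appendix C. ∎

This is the conclusion of the main theorem of [1], without its assumption of finite support.

### C. Random Sequence Case

A source with memory has infinitely many components, and its total entropy is usually infinite.

**Theorem 2 (Infinite sequences).** *Let $X=(X_1,X_2,\dots)$ be any sequence of random variables, each with finite support. There are seven auxiliary variables $Z$ with the following property. If $(X^*,Z^*)$ has discrete components and the same entropies as $(X,Z)$, then there are bijections $\sigma_m$ between the supports of $X_m$ and $X_m^*$ such that $(\sigma_m(X_m))_{m\ge1}$ has the law of $X^*$.*

*Proof.* See Appendix C. ∎

No stationarity is assumed, and the same seven variables serve for the entire sequence.

### D. General Alphabets

For continuous sources the entropies in (1) are infinite, so we use conditional entropies. We say that $(X^*,Z^*)$ *matches* $(X,Z)$ if

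$$H(Z^*_\Delta|X^*_\tau)=H(Z_\Delta|X_\tau)\tag{3}$$

for all $\Delta$ and all finite $\tau$, including $\tau=\emptyset$. These quantities are finite, and they determine every $I(X_\tau;Z_\Delta|Z_{\Delta'})$. For discrete variables of finite entropy, (1) implies (3). We write $X_{-m}$ for the components other than $X_m$.

**Theorem 3 (General alphabets).** *Let $X=(X_1,\dots,X_M)$ have standard Borel alphabets. There are $5+\lceil\log_2M\rceil$ auxiliary variables $Z$ such that every matching $(X^*,Z^*)$ has the following properties.*

1. *There are measurable maps $\phi_m$ such that $\tilde X=(\phi_1(X_1^*),\dots,\phi_M(X_M^*))$ has the law of $X$.*
2. *Suppose also that $I(X^*_m;X^*_{-m})=I(X_m;X_{-m})<\infty$ for all $m$. Then the $X_m^*$ are conditionally independent given $\tilde X$, and the conditional law of $X_m^*$ depends only on $\tilde X_m$.*

*Proof.* See Appendix C. ∎

**Remark 2.** In part 2, each of $X$ and $X^*$ can be simulated from the other by processing the components separately with private randomness. This ambiguity is unavoidable. Appending independent private noise to each $X_m$ changes none of the quantities in the hypotheses.

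**Example 1.** A Gaussian vector with nonsingular covariance has $I(X_m;X_{-m})<\infty$. In particular, six auxiliary variables characterise a nonsingular Gaussian pair in the sense of part 2.

## III. Conclusion

Finitely many auxiliary variables characterise discrete vectors of finite entropy and infinite sequences of finite-valued variables. They also characterise general vectors up to private noise, when each component has finite mutual information with the rest and these informations are given.

Our arguments use exact entropy values of actual random variables. They do not imply that the polymatroid bounds for network coding become tight. We do not know whether five is the least number possible in Theorem 1, or whether the dependence on $M$ in Theorem 3 is needed.

## Appendix A: The Auxiliary Variables

**Lemma 1 (Frame).** *Any four discrete variables with the same joint entropies as the frame have the law of the frame, after renaming their values.*

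*Proof.* Call the variables $A,B,C,D$. They inherit these properties from the frame:

- $C$ is independent of $A$, $C$ is independent of $D$, and $D$ is independent of $B$.
- Each of $(A,C)$, $(A,D)$ and $(B,D)$ determines all four variables.
- $H(D)=1$ and $H(C|B)=\frac25$.

Write $D=\psi(A,C)$. By independence, $\psi$ is defined on all pairs of support points. Each $\psi(a,\cdot)$ is injective, since $(A,D)$ determines $C$. For fixed $d$, the events $\{\psi(A,c)=d\}$ are therefore disjoint as $c$ varies. Each has probability $\Pr(D=d|C=c)=\Pr(D=d)$.

Thus every mass of $D$ is at most $1/|\mathcal C|$, where $\mathcal C$ is the support of $C$. Since $H(C)>0$ and $H(D)=1$, the variable $C$ is binary and $D$ is a fair bit. The value of $H(C)$ gives $\Pr(C=1)=\frac15$ after renaming. Moreover, $S=C\oplus D$ is a fair bit and a function of $A$.

Given $B=b$, the pair $(A,C)$ takes two equally likely values, one for each value of $D$. So $\pi_b=\Pr(C=1|B=b)$ lies in $\{0,\frac12,1\}$, and

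$$H(C|B)=\Pr(\pi_B=\tfrac12),\qquad 2\Pr(C=1)=\Pr(\pi_B=\tfrac12)+2\Pr(\pi_B=1).$$

Both left sides equal $\frac25$, so $\pi_b=1$ never occurs.

Consequently each pair $(a,1)$ shares its value of $B$ with exactly one other pair, which has the form $(Ta,0)$. The map $T$ is injective and satisfies $\Pr(A=Ta)=\frac14\Pr(A=a)$. It preserves $S$, because the two pairs differ in both $C$ and $D$.

A backward step along $T$ multiplies probability by four. Hence $A$ has a unique representation $A=T^NR$ with $R$ outside the range of $T$. Here $N$ is independent of $R$ and has the law in Definition 1. Since $H(A)=1+H(N)$, we get $H(R)=1$. The fair bit $S$ is a function of $R$, so it determines $R$.

We may thus rename $A$ as $(N,S)$. The map $T$ identifies $B$ on $\{E\ge1\}$, and the two remaining outcomes, those with $E=0$, must share a value of $B$. ∎

We will repeatedly use the fact that a sum of distinct powers of $\frac14$ determines which powers occur.

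**Lemma 2 (Cuts).** *Let $V=f(E)$. Suppose $(A,B,C,D,V^*)$ has the same joint entropies as $(A,B,C,D,V)$. Then $V^*=f^*(E)$ for some $f^*$, and $f^*(e)=f^*(e+1)$ if and only if $f(e)=f(e+1)$.*

*Proof.* Since $H(V^*|A,C)=0$, we have $V^*=f^*(E,D)$. Since $I(V^*;D|C)=0$, the sum

$$\sum_{n:\,f^*(2n+c,d)=z}4^{-n}$$

does not depend on $d$, for any $z$ and $c$. Hence $f^*$ does not depend on $d$. Now

$$H(V|A)=H(C)\sum_{n\ge0}\tfrac34\,4^{-n}\,\mathbf 1\{f(2n)\ne f(2n+1)\},$$

$$H(V|B)=\sum_{j\ge1}\tfrac65\,4^{-j}\,\mathbf 1\{f(2j-1)\ne f(2j)\}.$$

The same formulas hold for $f^*$, so all the indicators agree. ∎

Lemma 2 compares neighbouring positions only. For the following functions we can also compare distant ones.

**Definition 2 (Walk).** A *walk* consists of labels $u_0,u_1,\dots$ with $u_k\ne u_{k-1}$, and integer *sites* $0=n_0<n_1<\cdots$ with $n_k\ge n_{k-1}+7$. Step $k$ goes from $u_{k-1}$ to $u_k$. It is either a *test step* or a *midpoint step*. A midpoint step carries a third label $w_k\notin\{u_{k-1},u_k\}$. Labels may recur along the walk.

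The *labelling* of the walk is $y(e)=u_k$ for $2n_k\le e<2n_{k+1}$, except that at a midpoint step

$$y(2n_k+1)=y(2n_k+2)=w_k,\qquad y(2n_k+3)=u_{k-1}.$$

**Lemma 3 (Labels).** *There is a nondecreasing function $g$, with $g(n)\ge n+7$, for which the following holds. Let $Y=y(E)$ come from a walk with $n_{k+1}\ge g(n_k)$ for all $k$. If $(A,B,C,D,Y^*)$ has the same joint entropies as $(A,B,C,D,Y)$, then $Y^*=Y$ after renaming.*

*Proof.* By Lemma 2, $Y^*=y^*(E)$, and $y^*$ changes value at the same places as $y$. Put $y_k(e)=y(\min(e,2n_k+4))$, and define $y_k^*$ likewise.

*Step 1: the truncations have equal entropies.* Let $\xi(n)$ be the least positive difference between the entropies of two functions of $\min(E,2n+4)$. Let $\epsilon(n)=H(\max(E,2n-1))$, which tends to zero.

Given $\max(E,2n_{k+1}-1)$, the variables $y(E)$ and $y_k(E)$ determine each other. Their entropies therefore differ by at most $\epsilon(n_{k+1})$, and the same holds for $y^*$. We require of $g$ that $2\epsilon(n')<\xi(n)$ whenever $n'\ge g(n)$. Then $H(Y^*)=H(Y)$ gives

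$$H(y_k^*(E))=H(y_k(E))\quad\text{for all }k.\tag{4}$$

We show by induction that $y_k^*$ and $y_k$ define the same partition. Both are constant for $k=0$. Let $k\ge1$, and rename so that $y^*_{k-1}=y_{k-1}$. Call the values of $y_{k-1}$ *old*, and let $\mu_z=\Pr(y_{k-1}(E)=z)$.

Both $y_k$ and $y_k^*$ arise from $y_{k-1}$ by assigning labels to the four pieces

$$\{2n_k\},\quad\{2n_k+1,2n_k+2\},\quad\{2n_k+3\},\quad\{e\ge2n_k+4\}.$$

These pieces previously had label $u_{k-1}$. By (2), their masses are $48t_k$, $24t_k$, $3t_k$ and $5t_k$, where $t_k=4^{-n_k}/80$.

*Step 2: old masses are not in small ratios.* We claim that distinct old labels $z,z'$, both different from $u_{k-1}$, satisfy

$$b\mu_z\ne a\mu_{z'}\quad\text{for all integers }1\le a,b\le80.\tag{5}$$

Write $\mu_z=\sum_{l<k}\kappa_{z,l}t_l$, where $\kappa_{z,l}t_l$ is the mass gained by $z$ at step $l$. We regard $u_0$ as gaining mass $80t_0=1$ at step $0$. The coefficients are integers in $[-80,80]$.

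The coefficient vectors of $z$ and $z'$ are not positive multiples of each other. This is clear if the labels first appear at different steps. If both first appear at step $l$, one of them is $u_l$, and so $l<k-1$. At step $l+1$ that label loses mass, while the other does not.

Hence $b\mu_z-a\mu_{z'}$ is a combination of the $t_l$ with integer coefficients, not all zero, of size at most $12800$. Since $t_{l+1}\le4^{-7}t_l$ and $12800<4^7-1$, its first nonzero term dominates. This proves (5).

*Step 3: the next assignment is determined.* Treat $t=t_k$ as a variable and put $\eta(x)=-x\ln x$. In nats, the entropy of $y_k(E)$ is

$$F(t)=\sum_{z\text{ old}}\eta(\mu_z+\kappa_zt)+t\sum_{z\text{ new}}\eta(\kappa_z)-Kt\ln t.$$

Here $\kappa_zt$ is the mass gained by $z$, and $K=\sum_{z\text{ new}}\kappa_z$. Define $F^*$, $\kappa_z^*$ and $K^*$ in the same way for any competing assignment of the four pieces.

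Suppose the zeros of $F-F^*$ accumulate at $0^+$. Since $(F-F^*)/t=-(K-K^*)\ln t+O(1)$, we have $K=K^*$. Then $F-F^*$ is analytic at zero, so it vanishes identically near zero. Differentiating twice gives the identity of rational functions

$$\sum_{z\text{ old}}\frac{\kappa_z^2}{\mu_z+\kappa_zt}=\sum_{z\text{ old}}\frac{(\kappa_z^*)^2}{\mu_z+\kappa_z^*t}.$$

A pole belonging to $u_{k-1}$ is positive, and all other poles are negative. Together with (5), this shows that poles belonging to different labels never coincide, on the same side or on opposite sides. Therefore $\kappa_z=\kappa^*_z$ for every old $z$. The subset sums of $48,24,3,5$ are distinct, so each old label receives the same pieces in both assignments.

It follows that the two sums of $\eta$ over new labels are equal. If our step has one new label, splitting it would strictly increase this sum. If it has two, it divides the weights $48,24,5$ as $(53,24)$. The other divisions are $(77)$, $(72,5)$, $(48,29)$ and $(48,24,5)$. The first two give smaller sums and the last two give larger sums. So the two assignments define the same partition.

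We have shown that an assignment defining a different partition has $F^*(t)\ne F(t)$ for all sufficiently small $t>0$. For a given value of $n_{k-1}$, there are only finitely many histories and assignments, up to renaming. We can therefore take $g(n_{k-1})$ large enough for all of them, and enlarge $g$ to make it nondecreasing. Now (4) completes the induction. ∎

## Appendix B: Encoding Convex Relations

Let $P$ be the law of a finite or infinite sequence $X$. Let $\mathcal F$ be a countable algebra of Borel sets that contains a set of probability strictly between $0$ and $1$. For $F\in\mathcal F$ with $P(F)>0$, write $P_F=P(\cdot|F)$.

Let $\mathcal Q$ be the set of probability measures that are finite affine combinations of the $P_F$ with rational coefficients. This set is countably infinite, contains $P$, and is closed under rational convex combinations. Each member has a bounded density with respect to $P$.

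Given two laws $u,v$, let a fair bit select one of them, and draw a sequence from the selected law. Let $d_\tau(u,v)$ be the mutual information between the bit and the components in $\tau$. This is the Jensen–Shannon divergence of the two marginals. It lies in $[0,1]$. It is $0$ exactly when the marginals are equal, and $1$ exactly when they are mutually singular.

**Proposition 2.** *Let $L\ge0$. Let $(\alpha_l,\beta_l)$, $l=1,2,\dots$, be a finite or infinite list of pairs of distinct members of $\mathcal Q$. Assign each entry a group $\gamma_l\subseteq[L]$. Then there are $5+L$ auxiliary variables $Z$, and weights $\omega_l=\frac65\,4^{-j_l}$ with integers $j_1<j_2<\cdots$, with the following property.*

*For every $(X^*,Z^*)$ matching $(X,Z)$, there is a map $u\mapsto u^*$ from $\mathcal Q$ to laws on the alphabet of $X^*$ such that:*

*(a) The map preserves every finite or countable convex relation among members of $\mathcal Q$, and $P^*$ is the law of $X^*$.*

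*(b) For every group $\gamma$ and every finite $\tau$,*

$$\sum_{l:\gamma_l=\gamma}\omega_l\,d_\tau(\alpha_l^*,\beta_l^*)=\sum_{l:\gamma_l=\gamma}\omega_l\,d_\tau(\alpha_l,\beta_l).$$

*The $j_l$ can be chosen successively, and each may be any sufficiently large integer.*

*Proof.* We use a walk with labels in $\mathcal Q$, with $u_0=P$ and $w_k=(u_{k-1}+u_k)/2$. Define $\nu_n=u_k$ for $n_k\le n<n_{k+1}$, except that $\nu_{n_k+1}=u_{k-1}$ at a midpoint step. Given the frame, the source will have law $\nu_N$. Table I shows the resulting pattern.

**Table I.** A midpoint step from $u$ to $v$ at site $n$, with $w=(u+v)/2$.

| $E$ | $2n-1$ | $2n$ | $2n+1$ | $2n+2$ | $2n+3$ | $2n+4$ |
|---|---|---|---|---|---|---|
| $N$ | $n-1$ | $n$ | $n$ | $n+1$ | $n+1$ | $n+2$ |
| $J$ | $n$ | $n$ | $n+1$ | $n+1$ | $n+2$ | $n+2$ |
| Label $Y$ | $u$ | $v$ | $w$ | $w$ | $u$ | $v$ |
| Law of $X$ | $u$ | $v$ | $v$ | $u$ | $u$ | $v$ |

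*Step 1: choosing the walk.* We have countably many tasks. There is one midpoint step for each pair of distinct members of $\mathcal Q$, and one test step for each entry of the list. Enumerate the tasks, keeping the listed entries in order.

A task from $u$ to $v$ is performed in a round

$$P\to q\to P\to u\to v\to P.$$

All steps other than $u\to v$ are midpoint steps. Steps with equal endpoints are omitted. Sites are chosen successively and obey the growth condition of Lemma 3. Omitting steps preserves that condition.

The label $q$ serves to correct the marginal law of the source. Once their sites are fixed, the first two steps contribute $a(q-P)$ to $\sum_n\Pr(N=n)(\nu_n-P)$, with $a>0$ rational. The last three contribute $b(u-P)+c(v-P)$. Here $b,c$ are rational and lie in $[0,4^{-n'}]$, where $n'$ is the third site. Set

$$q=P-\frac ba(u-P)-\frac ca(v-P).$$

Since $u$ and $v$ have bounded densities, $q\in\mathcal Q$ once $n'$ is large enough, whatever the last two sites are.

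Each round now contributes zero, so $\sum_n\Pr(N=n)\nu_n=P$. Thus $X$ has the required law. Let $j_l$ be the site of the $l$th test step. It can be any sufficiently large integer.

*Step 2: the auxiliary variables.* Let $Y=y(E)$. For $r\in[L]$, let $W_r$ be a binary function of $E$ that changes value exactly between positions $2j_l-1$ and $2j_l$, for those $l$ with $r\in\gamma_l$. Take

$$Z=(A,B,C,D,Y,W_1,\dots,W_L).$$

The law of $X$ given the frame depends only on $N$. Its law given $(B,Y)$ is the label $Y$ itself. Therefore, for all finite $\tau$,

$$I(X_\tau;C|A)=0,\qquad I(X_\tau;B|Y)=0.\tag{6}$$

Now let $(X^*,Z^*)$ match $(X,Z)$. By Lemmas 1 and 3, we may identify its first five auxiliary variables with $(A,B,C,D,Y)$. By Lemma 2, each $W_r^*$ is a function of $E$ that changes value exactly where $W_r$ does. The two conditional independences in (6) hold for every finite part of $X^*$, and hence for $X^*$ itself.

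Every $u\in\mathcal Q$ occurs as a label. Define $u^*$ to be the law of $X^*$ given $Y=u$.

*Step 3: proof of (a).* Fix a value $s$ of $S$, and let $\lambda_e$ be the law of $X^*$ given $(E,S)=(e,s)$. The first independence gives $\lambda_{2n}=\lambda_{2n+1}$. For $j\ge1$, the second gives two rules:

- If positions $2j-1$ and $2j$ have different labels $u,v$, then $\lambda_{2j-1}=u^*$ and $\lambda_{2j}=v^*$.
- If they have the same label $w$, then $\lambda_{2j-1}+\lambda_{2j}=2w^*$.

At a midpoint step, the six laws in Table I are therefore $u^*,v^*,v^*,u^*,u^*,v^*$. The middle pair gives

$$\Big(\frac{u+v}2\Big)^*=\frac{u^*+v^*}2\quad\text{for all }u,v\in\mathcal Q.\tag{7}$$

This is Jensen's functional equation. Applying it to equally spaced points on a segment shows that the map preserves rational convex combinations of two measures. By induction, the same holds for finitely many.

Suppose $u=\sum_i\theta_iv_i$ is any finite or countable convex relation in $\mathcal Q$, with $\theta_i>0$. Choose rationals $0\le\theta_i'<\theta_i$, only finitely many of them nonzero. The normalised remainder

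$$\frac{u-\sum_i\theta_i'v_i}{1-\sum_i\theta_i'}$$

belongs to $\mathcal Q$. Hence $u^*\ge\sum_i\theta_i'v_i^*$. Letting $\theta'$ increase to $\theta$ gives $u^*\ge\sum_i\theta_iv_i^*$. Both sides are probability measures, so they are equal.

Applied to $P=\sum_u\Pr(Y=u)\,u$, this shows that $P^*$ is the law of $X^*$.

*Step 4: proof of (b).* Consider the run of positions labelled $u_k$ that ends at $2n_{k+1}-1$. At its last position, $\lambda_e=u_k^*$. Moving backwards with the rules of Step 3 gives $\lambda_e=u_k^*$ throughout the run. Thus $\lambda_{2j-1}$ and $\lambda_{2j}$ can differ only at a test site, or at one of the three values of $J$ in Table I.

For $j\ge1$ we have $\Pr(J=j)=\frac65\,4^{-j}$, and $C$ is fair given $B=(j,s)$. On $\{J=0\}$, both $C$ and $Y$ are constant. A midpoint step at site $n$ therefore contributes

$$\tfrac65\,4^{-n}\big(1+\tfrac1{16}\big)d_\tau(u^*,v^*)\ \text{ to }I(X^*_\tau;Y|B),$$

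$$\tfrac65\,4^{-n}\cdot\tfrac14\,d_\tau(u^*,v^*)\ \text{ to }I(X^*_\tau;C|B,Y).$$

A test step contributes only to the first quantity. The midpoint steps cancel in the combination

$$I(X_\tau^*;Y|B)-\tfrac{17}4\,I(X_\tau^*;C|B,Y)=\sum_l\omega_l\,d_\tau(\alpha_l^*,\beta_l^*).\tag{8}$$

Similarly, for $\Delta\subseteq[L]$,

$$I(X_\tau^*;W_\Delta^*|B)=\sum_{l:\gamma_l\cap\Delta\ne\emptyset}\omega_l\,d_\tau(\alpha_l^*,\beta_l^*).\tag{9}$$

Both identities also hold without stars, and their left sides agree by (3). Subtracting (9) from (8) gives the sum over entries with $\gamma_l\subseteq[L]\setminus\Delta$. Möbius inversion over the subsets of $[L]$ gives (b). ∎

## Appendix C: Vectors, Sequences and General Alphabets

If $X$ is almost surely constant, then Theorems 1 and 2 and part 1 of Theorem 3 are immediate. In proving them we assume that it is not, so that Proposition 2 applies.

*Proof of Theorem 1.* Let $\mathcal F$ consist of the finite and cofinite subsets of the support of $X$. Every point mass $\delta_x$ belongs to $\mathcal Q$. Apply Proposition 2 with $L=0$, listing all pairs $(\delta_x,\delta_{x'})$ with $x\ne x'$.

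For $\tau=[M]$, every divergence on the right side of (b) is $1$. The same must hold on the left, so the laws $\delta_x^*$ have pairwise disjoint supports. By (a), $X^*$ has law $\sum_xP(x)\delta_x^*$. Hence

$$H(X^*)=H(X)+\sum_xP(x)H(\delta_x^*).\tag{10}$$

Since $H(X^*)=H(X)<\infty$, each $\delta_x^*$ is a point mass, say at $\sigma(x)$. The map $\sigma$ is a probability-preserving bijection between the supports.

Now take $\tau=\{m\}$. The divergences on the two sides of (b) are

$$\mathbf 1\{\sigma(x)_m\ne\sigma(x')_m\}\quad\text{and}\quad\mathbf 1\{x_m\ne x'_m\}.$$

The weights are distinct powers of $\frac14$ times a common factor, so these indicators agree for every pair. As in the final step of [1], it follows that $\sigma(x)_m=\sigma_m(x_m)$ for a bijection $\sigma_m$. ∎

*Proof of Theorem 2.* Let $\mathcal F$ be the algebra of cylinder sets. Let $\mathcal X_m$ be the support of $X_{[m]}$. For $x\in\mathcal X_m$, put $P_x=P(\cdot|X_{[m]}=x)$. We take $L=2$ and use three of the four available groups.

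*The list.* A *pair of type $m$* is a pair $(P_x,P_{x'})$ in which $x,x'\in\mathcal X_m$ differ exactly in their last coordinate. There are finitely many pairs of each type. List them in order of type, each first in group 1 and then in group 2. Call the two weights of the $i$th pair $\omega_i^{(1)}$ and $\omega_i^{(2)}$. Choose them so that $\omega_i^{(2)}/\omega_i^{(1)}$ strictly decreases with $i$.

Interleave the following entries of group 3. For each $m$, consider every partition $\pi$ of $\mathcal X_m$ other than the partition by last coordinate. Choose $x,x'\in\mathcal X_m$ separated by exactly one of these two partitions, and list $(P_x,P_{x'})$.

Let $d_\pi$ be the divergence obtained by observing the block of $\pi$ that contains $X_{[m]}$. We arrange that

$$\sum_{l\text{ in group 3}}\omega_l\big(d_\pi(\alpha_l,\beta_l)-d_{\{m\}}(\alpha_l,\beta_l)\big)\ne0\tag{11}$$

for every such $(m,\pi)$. At the entry chosen for $(m,\pi)$, the bracket is $\pm1$. Choose its weight so that the partial sum is nonzero, which excludes at most one value. Then make the total of all later weights smaller than the absolute value of that partial sum. This only requires the next site to be large. All these choices are allowed by Proposition 2.

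*Recovering the prefixes.* Fix $m$. Choose $\rho>0$ so that $\omega_i^{(2)}-\rho\,\omega_i^{(1)}$ is positive for types at most $m$ and negative for larger types. The divergence $d_{[m]}$ is $1$ on the former pairs and $0$ on the latter. These values uniquely maximise

$$\sum_i\big(\omega_i^{(2)}-\rho\,\omega_i^{(1)}\big)d_i\qquad\text{over }d_i\in[0,1].$$

By (b) for groups 1 and 2, the starred divergences attain the same maximum. They therefore equal $1$ on all pairs of type at most $m$.

If $x'$ is a prefix of $x$, then $P_x$ occurs with positive weight in a convex decomposition of $P_{x'}$. By (a), $P_x^*$ is absolutely continuous with respect to $P_{x'}^*$. Apply this at the first coordinate where two members of $\mathcal X_m$ differ. It shows that the laws of $X^*_{[m]}$ under the $P_x^*$, $x\in\mathcal X_m$, have disjoint supports. As in (10), the equality $H(X^*_{[m]})=H(X_{[m]})$ makes each of these laws a point mass.

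*Recovering the coordinates.* For $x\in\mathcal X_m$, let $f(x)$ be the value of $X_m^*$ under $P_x^*$. For a prefix $x'$ of any length, the law of $X^*_m$ under $P_{x'}^*$ equals the law of $f(X_{[m]})$ under $P_{x'}$. For length at most $m$ this follows from (a). For greater length it follows from absolute continuity.

Thus (b) for group 3 and $\tau=\{m\}$ says that the sum in (11) vanishes for the partition defined by $f$. That partition must be the partition by last coordinate. Hence $f(x)=\sigma_m(x_m)$ for a bijection $\sigma_m$ between the supports.

Under $P_x^*$, we now have $X_j^*=\sigma_j(x_j)$ for all $j\le m$. Since $P^*=\sum_{x\in\mathcal X_m}\Pr(X_{[m]}=x)P_x^*$, all finite-dimensional distributions agree as claimed. ∎

*Proof of Theorem 3.* Identify the alphabet of each $X_m$ with a Borel subset of $\{0,1\}^{\mathbb N}$. Let $F_{m,i}$ be the event that bit $i$ of $X_m$ is $1$, and let $\mathcal F$ be the algebra generated by these events.

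Take $L=\lceil\log_2M\rceil$ and give each component its own group. In the group of component $m$, list $(P_F,P_{F^c})$ for every $F=F_{m,i}$ with $0<P(F)<1$.

In that group, $d_{\{m\}}=1$ for every pair. By (b), the same holds with stars. So there is a Borel set $G_{m,i}$ in the alphabet of $X_m^*$ such that

$$P_F^*(X_m^*\in G_{m,i})=1,\qquad P_{F^c}^*(X_m^*\in G_{m,i})=0.$$

If $P(F_{m,i})$ is $0$ or $1$, let $G_{m,i}$ be empty or the whole alphabet, respectively. Define $\phi_m=(\mathbf 1_{G_{m,i}})_{i\ge1}$.

Fix finitely many indices $(m,i)$. Let $U$ range over the cells of positive probability in the partition generated by the corresponding events. Each of the laws $P_F$ and $P_{F^c}$ for these indices is a convex combination, with positive weights, of the $P_U$ whose cells it contains.

By (a), under $P_U^*$ the chosen bits of $\tilde X$ almost surely take the values that define $U$. Also $P^*=\sum_UP(U)P_U^*$. The chosen bits therefore have the same joint law in $\tilde X$ as in $X$.

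Since the indices were arbitrary, $\tilde X$ has law $P$. After a change on a null set, each $\phi_m$ takes values in the alphabet of $X_m$. This proves part 1.

For part 2, the chain rule and data processing give

$$\begin{aligned}I(X_m^*;X_{-m}^*)&=I(\tilde X_m;X_{-m}^*)+I(X_m^*;X_{-m}^*|\tilde X_m)\\&\ge I(X_m;X_{-m})+I(X_m^*;X_{-m}^*|\tilde X_m).\end{aligned}$$

By hypothesis, the last term is zero. Hence the conditional law of $X_m^*$ given $(\tilde X,X_1^*,\dots,X_{m-1}^*)$ depends only on $\tilde X_m$. Applying this for $m=1,\dots,M$ gives the stated product form. ∎
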